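# SPROS: Sparse Phase Retrieval via Oversized Supports, and the Exact Sampling Complexity of First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse phase retrieval asks for a $k$-sparse signal in $\mathbb C^n$ from the magnitudes of $m$ linear measurements. Fast solvers such as SPARTA, SWF and SPRSF screen the coordinates and then run a thresholded gradient iteration. Their guarantees require order $k^2\log n$ Gaussian measurements, and it has not been known how far a better cost function, smoothing rule or sparsity level can lower this number. This paper determines the limit, including its constant. For $k=n^\kappa$ with $0<\kappa<1/2$, the threshold is $\Lambda(\kappa)k^2\log n$, where $\Lambda(\kappa)=2(1-\sqrt\kappa)^2$ for $\kappa\le 1/4$ and $\Lambda(\kappa)=1-2\kappa$ otherwise. Above the threshold, an algorithm called SPROS recovers any fixed $k$-sparse signal in nearly linear time without knowing $k$. Below it, no first-order method finds even one support coordinate in $n^\delta$ iterations, when its matrix-vector products carry Gaussian errors $n^{-\delta}$ times their sampling fluctuations, for a small $\delta>0$. No hardness conjecture is used. Moreover, for $\kappa>1/3$, every such method with $k$-sparse iterates is strictly suboptimal: reaching the threshold requires supports of size about $k^4/n$. The threshold is also obtained for noisy magnitudes.

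## 1 Introduction

Detectors in optics, astronomy and crystallography record the intensity of a wave and lose its phase. Recovering the signal from such data is the phase retrieval (PR) problem. When the signal is $k$-sparse, order $k\log n$ Gaussian measurements determine it, but the known efficient algorithms need roughly $k^2$ of them in the worst case [1].

The fastest algorithms are non-convex. They include SparseAltMinPhase [2], thresholded Wirtinger flow [3], sparse truncated amplitude flow (SPARTA) [4] and sparse Wirtinger flow (SWF) [5]; see [6] for a recent treatment. These methods estimate the support from the diagonal of a weighted covariance matrix, compute a spectral estimate on that support, and refine it iteratively.

Pinilla, Bacca and Arguello [7] proposed SPRSF, which replaces gradient truncation by a smoothing function. In their experiments it needed fewer measurements than its competitors, and it remained effective when the assumed sparsity was far above the true one. This raises two questions. How few measurements can any method of this kind use? Can a deliberately oversized support be better than one of the correct size? Guarantees of the form $m\ge Ck^2\log n$ answer neither. Xu and Eldar [8] recently studied the leading constant, and found the screening weights that maximize a deflection criterion. Their results concern the screening stage and give sufficient conditions.

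Several lower bounds support the order $k^2$. They come from average-case reductions [9], low-degree polynomials [10] and statistical queries [11], and they do not locate a sharp threshold. Celentano, Montanari and Wu [12] obtained sharp limits for first-order methods with a fixed number of iterations, when $k$, $m$ and $n$ are proportional. Matrix-vector query bounds are known for principal component analysis (PCA) [13] and for some planted sparse models [14].

On the other hand, a sharp boundary is known for detecting a sparse mixture of normal means [15,16]. Jin, Ke and Wang [17] showed that a rescaled form of it governs one clustering method, in which screening is followed by PCA. Their method can succeed even when most of the selected features are useless. The present paper shows that the boundary of [15,16] is the exact sampling complexity of sparse PR over the whole class of first-order methods in Definition 1.

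The algorithm, Sparse Phase Retrieval via Oversized Supports (SPROS), builds on the idea of [17]. It extracts a direction that may be only weakly correlated with the signal, and then amplifies the correlation. The main contribution is the converse. It couples the sensing matrix to a matrix with independent columns that retains the information available to screening, and proves that adaptive gradient steps add almost nothing to that information. The same argument shows that oversized supports are necessary for optimality when $\kappa>1/3$.

## 2 Sparse Phase Retrieval Problem

Let $x\in\mathbb C^n$ be a unit vector with at most $k$ nonzero entries. The sampling vectors $a_1,\dots,a_m\sim\mathcal{CN}(0,I_n)$ are independent. The matrix $A$ has rows $a_i^H$ and columns $A_j$, and $g=Ax$. In the noiseless problem the data are $q_i=|g_i|$. More generally, the $q_i$ are drawn independently from a fixed known law that depends only on $|g_i|$. As in the theory of spectral methods [18], define

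$$\psi_i=\mathbb E\big[|g_i|^2\,\big|\,q_i\big]-1,\qquad V=\mathbb E\psi_i^2,$$

and assume $V>0$. Then $\psi_i\ge-1$, $\mathbb E\psi_i=0$ and $\mathbb E[\psi_i|g_i|^2]=V$. By Jensen's inequality, $\psi_i$ is sub-exponential. In the noiseless case, $\psi_i=q_i^2-1$ and $V=1$.

Throughout, $\kappa\in(0,1/2)$ and $\alpha>0$ are fixed, $n\to\infty$, and

$$k=\lfloor n^\kappa\rfloor,\qquad m=\lfloor\alpha k^2\log n\rfloor .$$

The threshold will be $\alpha V=\Lambda(\kappa)$, where

$$\Lambda(\kappa)=\begin{cases}2(1-\sqrt\kappa)^2,&0<\kappa\le1/4,\\ 1-2\kappa,&1/4\le\kappa<1/2.\end{cases}\tag{1}$$

**Definition 1** (*First-order method*). Let $|A|^2$ be the matrix with entries $|A_{ij}|^2$, and put

$$M=\begin{bmatrix}A\\ |A|^2\end{bmatrix}\in\mathbb C^{2m\times n}.$$

A first-order method with precision $\sigma$ receives $q$ and all model parameters. It makes $T$ adaptively chosen queries of two types:

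- a *forward query* is a unit vector $v\in\mathbb C^n$, answered by $Mv+\sigma\zeta$;
- a *backward query* is a unit vector $u\in\mathbb C^{2m}$, answered by $M^Hu+\sigma\zeta$.

Each $\zeta$ is a fresh standard complex Gaussian vector. The method then outputs a unit vector $\hat x$. It may use randomness and unlimited computation. It has *width* $\hat k$ if its output and its forward queries, other than the constant vector, are $\hat k$-sparse.

The gradient of any cost $\sum_i\ell(a_i^Hz,q_i)$ takes two queries, whatever smoothing or truncation is used. So does a step of the power method. Screening scores $\sum_iw_i|A_{ij}|^2$ take one backward query, and row norms take one forward query. Thus the definition covers the operations of [3,4,5,7], together with momentum, restarts and adaptive tuning. The same measurements may be reused at every step.

For a fixed query, each entry of the exact answer fluctuates by order one over the draw of $A$. Hence $\sigma=n^{-\delta}$ is polynomially smaller than the sampling error.

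The following notation is used. The distance modulo a global phase is $d_r(z,x)=\min_{|\omega|=1}\|\omega z-x\|$, where $\|\cdot\|$ is the Euclidean or operator norm. Products, moduli and real parts of vectors are entrywise. The vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere, and $\mathcal H_s$ keeps the $s$ entries of largest modulus. The letter $L$ denotes a positive quantity bounded by a fixed power of $\log n$, which may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

## 3 Sparse Phase Retrieval Algorithm

SPROS is summarized in Algorithm 1. The sparsity $k$ is not an input.

> **Algorithm 1: SPROS**
>
> **Input:** data $\{(a_i,q_i)\}_{i=1}^m$. Put $P=\lceil\log n\rceil$, $s=\lceil\sqrt m\rceil$ and $k_*=\max\{s,\lceil m^2/n\rceil\}$.
>
> 1. Set aside disjoint batches $I_1,\dots,I_{P+2}$ of $m'=\lfloor m/\log^2n\rfloor$ measurements each. Let $I_0$ contain the rest. Define $Y_t=\frac1{Vm'}\sum_{i\in I_t}\psi_ia_ia_i^H$ for $t\ge1$.
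> 2. Compute the scores $D_j=\sum_{i\in I_0}w_i(|A_{ij}|^2-1)$, where $w=\psi_{I_0}/\|\psi_{I_0}\|$.
> 3. For each $N\in\{1,2,4,\dots\}$ with $N\le k_*$:
>    - Let $J$ index the $N$ largest scores. Draw $v_0$ uniformly from the unit sphere of $\mathbb C^J$.
>    - For $t=1,\dots,P$, let $v_t$ be $(Y_tv_{t-1})_J$, normalized.
>    - Let $z_N$ be $\mathcal H_s(Y_{P+1}v_P)$, normalized.
> 4. Let $z^{(0)}$ be the candidate $z_N$ that maximizes $\operatorname{Re}z_N^HY_{P+2}z_N$.
> 5. For noiseless data, iterate $z^{(t+1)}=\mathcal H_s\big(z^{(t)}-\tfrac23\partial f_{\mu_t}(z^{(t)})\big)$, with $\mu_t=(3/4)^t/\sqrt m$ and $f_\mu$ as in (2).

### 3.1 Initialization Stage

The usual initialization seeks $k$ indices that carry most of the energy of $x$. Much less is needed. Since $\mathbb EY_t=xx^H$, the restriction of $Y_t$ to $J$ has a signal of size $\|x_J\|^2$ and noise of size about $\sqrt{|J|/m}$. The power method therefore succeeds once

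$$m\|x_J\|^4\gg|J|.$$

This can hold when almost every index in $J$ is wrong and $\|x_J\|\to0$. One unrestricted step followed by thresholding then gives an accurate estimate of all of $x$.

### 3.2 Thresholded Gradient Stage

Line 5 uses the smoothed amplitude cost of [7] and its Wirtinger derivative:

$$f_\mu(z)=\frac1m\sum_{i=1}^m\Big(\sqrt{|a_i^Hz|^2+\mu^2}-q_i\Big)^2,\qquad
\partial f_\mu(z)=\frac2mA^H\Big(Az-\frac{q\,Az}{\sqrt{|Az|^2+\mu^2}}\Big).\tag{2}$$

The convergence theorem of [7] is not used here, because the contraction factor obtained in its proof exceeds one. An independent argument is given instead.

### 3.3 Convergence Conditions

**Theorem 1** (*Recovery above the threshold*). Suppose that $\alpha V>\Lambda(\kappa)$ and $\sigma\to0$, with $\sigma=0$ allowed. There is $c>0$ such that, for every unit $k$-sparse signal $x$, w.h.p.

$$d_r(z^{(0)},x)\le n^{-c}.$$

The probability bound does not depend on $x$. Lines 1–4 form a first-order method of width $k_*$ with $O(\log^2n)$ queries, and they can be executed in $O(mn)$ arithmetic operations.

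*Proof.* See Appendix A.

**Theorem 2** (*Linear convergence*). Suppose that the data are noiseless, $\sigma=0$ and $\alpha>\Lambda(\kappa)$. There is $c>0$ such that, for every unit $k$-sparse $x$, w.h.p.

$$d_r(z^{(t)},x)\le n^{-c}(3/4)^t\qquad\text{for all }t\ge0.$$

*Proof.* See Appendix B.

## 4 Optimality of the Proposed Approach

The converse uses a random $k$-sparse signal, defined in Appendix C. It has about $k$ nonzero entries, with equal moduli and independent phases. Call it the *hard signal*. In the next two theorems, probabilities include the draw of this signal.

**Theorem 3** (*Failure below the threshold*). Suppose that $\alpha V<\Lambda(\kappa)$. There is $\delta>0$ such that, on the hard signal, every first-order method with $T\le n^\delta$ and $\sigma\ge n^{-\delta}$ satisfies w.h.p.

$$|\hat x^Hx|\le n^{-\delta}k^{-1/2}.\tag{3}$$

*Proof.* See Appendices C and D.

A correct support index would give correlation about $k^{-1/2}$, so (3) excludes finding even one. The conclusion extends to smaller $m$, since a method may ignore measurements.

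The next result answers the question about the assumed sparsity. For $\kappa>1/3$, SPROS has width $n^{4\kappa-1+o(1)}$, which is much larger than $k$. This exponent cannot be reduced.

**Theorem 4** (*Oversized supports are necessary*). Let $1/3<\kappa<1/2$ and $\kappa\le\nu<4\kappa-1$. There are $\varepsilon,\delta>0$ with the following property. If $\alpha V<\Lambda(\kappa)+\varepsilon$, then every first-order method of width $\lceil n^\nu\rceil$, with $T\le n^\delta$ and $\sigma\ge n^{-\delta}$, satisfies (3) w.h.p. on the hard signal.

*Proof.* See Appendices C and D.

Theorems 3 and 4 require the small errors of Definition 1. For hard thresholding methods, the order $k^2\log n$ is also necessary in exact arithmetic.

**Definition 2** (*Column selection method*). Such a method reads the columns of $A$ one at a time, without using their labels. At each step it chooses a score function on $\mathbb C^m$, based on $q$, its own randomness and the columns already read. It then reads an unread column of highest score. Ties are broken by independent uniform keys attached to the columns.

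For example, screening followed by $T$ hard thresholded gradient steps at level $\hat k$ reads at most $(T+1)\hat k$ columns. Any cost is allowed, as is any smoothing schedule that is preset or computed from the columns read.

**Theorem 5** (*Exact arithmetic*). Let $x$ have $k$ nonzero entries of equal modulus. Let $0\le\nu<1-\kappa$ and $\alpha V<2(\sqrt{1-\nu}-\sqrt\kappa)^2$. Then w.h.p. a column selection method that reads at most $n^\nu$ columns reads none from the support of $x$.

*Proof.* See Appendix E.

## 5 Comparison of Sampling Complexities

Consider a signal with $k$ entries of equal modulus. By (A.1) and (A.2) below, the $k$ largest scores capture a vanishing fraction of its energy when $\alpha V<2(1-\kappa)$. The table compares this requirement with the threshold of SPROS.

| $\kappa$ | $1/9$ | $1/4$ | $1/3$ | $2/5$ |
|---|---|---|---|---|
| Top-$k$ screening, $2(1-\kappa)$ | $16/9$ | $3/2$ | $4/3$ | $6/5$ |
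| SPROS, $\Lambda(\kappa)$ | $8/9$ | $1/2$ | $1/3$ | $1/5$ |
| Ratio | $2$ | $3$ | $4$ | $6$ |

The ratio is unbounded as $\kappa\to1/2$. For $\kappa\ge1/4$, the noiseless threshold is simply $m\sim k^2\log(n/k^2)$.

These are asymptotic statements about first-order methods. They do not assert hardness for all polynomial-time algorithms. In sparse PCA, for instance, searching over small subsets trades running time for fewer samples [19].

## 6 Conclusion

This paper identified $\Lambda(\kappa)k^2\log n/V$ as the sampling complexity of first-order methods for sparse PR with complex Gaussian measurements. No choice of smoothing, truncation or screening weights improves this value, and it can be attained without knowing $k$. For $\kappa>1/3$, attaining it requires supports polynomially larger than the true one. Whether the sharp constant in the converse persists for $\sigma=0$ remains open.

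## Appendix A: Proof of Theorem 1

The appendices use the standard inequalities of Hoeffding, Bernstein and Khintchine, and Gaussian concentration [20]. Write

$$r=\alpha V/2,\qquad r_*=\Lambda(\kappa)/2,\qquad\tau=\sqrt{2\log n}.$$

**Lemma 1.** There is $c>0$ such that w.h.p. one of the sets $J$ in Line 3 satisfies $m\|x_J\|^4\ge n^c|J|$.

*Proof.* Let $h\sim\mathcal{CN}(0,I_m)$ be independent of everything else. Put $G^0=A-gx^H$ and $G=G^0+hx^H$. Then $G$ is a standard Gaussian matrix independent of $(g,q)$. Given $q$, the variables $Z_j=\sum_iw_i(|G_{ij}|^2-1)$ are i.i.d., and

$$D_j-Z_j=|x_j|^2\sum_iw_i(|g_i|^2-|h_i|^2)+2\operatorname{Re}\Big(\bar x_j\sum_iw_i\overline{G^0_{ij}}(g_i-h_i)\Big).$$

Since $|I_0|\sim m$, the law of large numbers shows that the first sum is $(1+o(1))\sqrt{mV}=(1+o(1))\sqrt r\,k\tau$. The second sum is Gaussian given $(g,h,q)$, and w.h.p. its modulus is at most $L$ for all $j$. Also $L|x_j|\le Lk^{-1/2}(1+k|x_j|^2)$, and the query errors are uniformly $o(\tau)$. Thus w.h.p. the computed scores satisfy, uniformly in $j$,

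$$D_j/\tau=Z_j/\tau+(1+o(1))\sqrt r\,k|x_j|^2+o(1).\tag{A.1}$$

W.h.p. $\|w\|_\infty\le L/\sqrt m$. On this event, $\tau^{-2}\log\mathbb E[\exp(\lambda\tau Z_j)\mid q]\to\lambda^2/2$ for each real $\lambda$. The Gärtner–Ellis theorem gives, for each fixed $t>0$,

$$\mathbb P(\pm Z_j\ge t\tau\mid q)=n^{-t^2+o(1)}.\tag{A.2}$$

Choose $r_1$ with $r_*<r_1<\min\{r,1\}$, and set

$$t=\min\{1,2\sqrt{r_1}\},\qquad\gamma=\kappa-(t-\sqrt{r_1})^2.$$

We claim that $2\gamma>1-t^2$. If $r_1\le1/4$, the claim is $r_1>1/2-\kappa$, which holds because $r_*\ge1/2-\kappa$. If $r_1>1/4$, it is $\sqrt{r_1}>1-\sqrt\kappa$. This follows from $r_1>r_*$ when $\kappa\le1/4$, and is immediate otherwise. In particular $\gamma>0$. Fix $\eta>0$ with

$$2\gamma-2\eta>\max\{\gamma,1-t^2\}.$$

Suppose first that $\|x\|_\infty^2>n^\eta/k$. By (A.2), w.h.p. $\max_j|Z_j|\le2\tau$. By (A.1), the index of largest score has $|x_j|^2\ge n^\eta/(2k)$, so $N=1$ works.

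Otherwise, put $\rho=\sqrt{r_1/r}<1$ and $S_1=\{j:k|x_j|^2\ge\rho\}$. Then $\|x_{S_1}\|^2\ge1-\rho$, and hence $|S_1|\ge(1-\rho)kn^{-\eta}$. Let $J^*=\{j:D_j\ge t\tau\}$.

The shift in (A.1) is at least $\sqrt{r_1}-o(1)$ on $S_1$, at most $\sqrt{r_1}+o(1)$ on the rest of the support, and $o(1)$ elsewhere. Binomial concentration and Markov's inequality therefore give w.h.p.

$$K:=|J^*\cap S_1|\ge n^{\gamma-\eta-o(1)},\qquad|J^*|\le K+n^{\gamma+o(1)}+n^{1-t^2+o(1)}.$$

It follows that $m\|x_{J^*}\|^4\ge K^2\ge2n^c|J^*|$ for some $c>0$.

Further, $|J^*|\le k+n^{1-t^2+o(1)}=o(k_*)$, because either $t=1$ or $1-t^2=1-4r_1<4\kappa-1$. So Line 3 tests a set $J\supseteq J^*$ with $|J|\le2|J^*|$. ∎

The remaining steps are a noisy power method, in the spirit of [21]. Let $v,y$ be unit vectors independent of batch $I_t$, and write the computed value of $Y_tv$ as $xx^Hv+e$. With probability at least $1-n^{-3}$,

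$$|y^He|\le\epsilon:=L/\sqrt m.\tag{A.3}$$

Indeed, the terms $V^{-1}\psi_i(y^Ha_i)(a_i^Hv+\sigma\zeta_i)$ are independent, have mean $y^Hxx^Hv$, and have stretched-exponential tails. Truncating them at a power of $\log n$ and applying Hoeffding's inequality bounds the deviation of their average. The backward query is rescaled by a factor at most $L/\sqrt m$, so its error obeys the same bound. A union bound makes (A.3) valid for all uses below, including all coordinate vectors $y$.

Take $J$ from Lemma 1. Put $N=|J|$, $\beta=\|x_J\|$ and $c_t=|x_J^Hv_t|/\beta$. Then $\beta^2\ge n^{c/3}\epsilon\sqrt N$, and w.h.p. $c_0\ge1/(\sqrt N\log n)$.

Whenever $c_{t-1}\ge1/(\sqrt N\log n)$, the component of the computed $(Y_tv_{t-1})_J$ along $x_J$ has length at least $\beta^2c_{t-1}-\epsilon\ge\beta^2c_{t-1}/2$. The orthogonal component has length at most $\epsilon\sqrt N$. Hence

$$c_t\ge\min\{1/2,\;n^{c/3}c_{t-1}/4\},$$

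and $c_P\ge1/2$. Consequently, $\lambda=x^Hv_P$ satisfies $|\lambda|\ge\frac12n^{c/4}m^{-1/4}$.

For any vector $b$ and any $s$-sparse $y$, let $\Theta$ be the union of the supports of $y$ and $\mathcal H_s(b)$. Since $\mathcal H_s(b)$ is a best $s$-sparse approximation of $b_\Theta$, we have, as in [22],

$$\|\mathcal H_s(b)-y\|\le2\|(b-y)_\Theta\|.\tag{A.4}$$

Apply this to $b=\lambda x+e$ and $y=\lambda x$. The error is at most $2\sqrt{2s}\,\epsilon\le Lm^{-1/4}$, so $d_r(z_N,x)\le Ln^{-c/4}$. By (A.3) for the last batch, $|x^Hz^{(0)}|^2\ge|x^Hz_N|^2-2\epsilon$. This proves the error bound, with a smaller $c$.

There are $O(\log n)$ values of $N$, each using $O(\log n)$ queries. Screening costs $O(mn)$ operations, and all other products together cost $O(Pm'k_*+m'n\log n)=O(mn)$. ∎

## Appendix B: Proof of Theorem 2

Put $\omega_i=g_i/|g_i|$. W.h.p. $\frac1m\sum_i|g_i|^{-4/3}=O(1)$, and the following hold uniformly over unit $2s$-sparse vectors $d,y$:

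$$\|Ad\|_4\le Lm^{1/4},\qquad\tfrac1my^HA^HAd=y^Hd+o(1),\qquad\tfrac1my^HA^H\big(\omega^2\,\overline{Ad}\big)=(y^Hx)(d^Hx)+o(1).\tag{B.1}$$

To see this, take a $1/10$-net on each support. These nets have $\exp(O(s\log n))$ points in total. The first bound follows from Gaussian concentration, since $\sqrt{s\log n}\le Lm^{1/4}$. The others follow from Bernstein's inequality, since the summands are sub-exponential with the stated means and $s\log n=o(m)$.

Rotate the current iterate so that $z=x+d$, with $\|d\|=d_r(z,x)$ and $x^Hd$ real. Let $e=Ad$ and $\eta_i=|e_i|+\mu$. Then

$$g_i+e_i-\frac{|g_i|(g_i+e_i)}{\sqrt{|g_i+e_i|^2+\mu^2}}=\tfrac12(e_i+\omega_i^2\bar e_i)+R_i,\qquad|R_i|=O\big(\min\{\eta_i,\eta_i^2/|g_i|\}\big).$$

For $\eta_i\le|g_i|/2$, this is Taylor's formula for the map $p\mapsto|g_i|p/\|p\|$ on $\mathbb C\times\mathbb R$ at $(g_i,0)$. Otherwise every term is $O(\eta_i)$.

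In particular, $|R_i|=O(\eta_i^{5/4}|g_i|^{-1/4})$. Hölder's inequality and (B.1) give

$$\frac{\|R\|^2}m\le O(1)\Big(\frac1m\sum_i\eta_i^4\Big)^{5/8}\Big(\frac1m\sum_i|g_i|^{-4/3}\Big)^{3/8}\le L(\|d\|+\mu)^{5/2}.$$

Therefore, for each unit $2s$-sparse $y$,

$$y^H\big(d-\tfrac23\partial f_\mu(z)\big)=y^H\big(\tfrac13I-\tfrac23xx^H\big)d+o(\|d\|)+O\big(L(\|d\|+\mu)^{5/4}\big).$$

The matrix on the right has norm $1/3$. By (A.4), the errors $d_t=d_r(z^{(t)},x)$ satisfy

$$d_{t+1}\le\big(\tfrac23+o(1)\big)d_t+L(d_t+\mu_t)^{5/4}.$$

Take $c<\kappa$ in Theorem 1, so that $d_0,\mu_0\le n^{-c}$. Induction gives $d_t\le n^{-c}(3/4)^t$. ∎

## Appendix C: A Criterion for Failure

**The hard signal.** Let $S$ contain each index independently with probability $p_0=(k-k^{2/3})/n$. Let $\phi_1,\dots,\phi_n$ be independent uniform phases. If

$$k-2k^{2/3}\le|S|\le k,\tag{C.1}$$

put $x=\phi_S/\sqrt{|S|}$. Otherwise, which has vanishing probability, let $x$ be a fixed coordinate vector.

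**The coupling.** Independently draw a standard Gaussian matrix $G$ and a vector $g\sim\mathcal{CN}(0,I_m)$, and generate $q$ from $|g|$. Set

$$h=Gx,\qquad\Delta=g-h,\qquad A=G+\Delta x^H.$$

Then $A$ is standard Gaussian, independent of $x$, and $Ax=g$. So this is the measurement model. Moreover, $h$ is standard Gaussian and independent of $(A,S,\phi,g,q)$.

Let $\Omega=\operatorname{diag}(\sqrt{1+\psi_i/k})$. Define a reference matrix $B$ and vectors $C_j$ by

$$B_j=\begin{cases}\Omega G_j,&j\in S,\\G_j,&j\notin S,\end{cases}\qquad C_j=\Omega^{-1}B_j.$$

The analysis conditions on $(B,q)$, leaving the unknown $\theta=(S,\phi,g)$. Its three components are conditionally independent. The $\phi_j$ remain uniform. The $g_i$ are independent, with uniform phases independent of their moduli. The events $j\in S$ are independent, with probabilities

$$\pi_j=\frac{p_0\ell(B_j)}{1-p_0+p_0\ell(B_j)},$$

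where $\ell$ is the density of $\mathcal{CN}(0,\Omega^2)$ relative to $\mathcal{CN}(0,I_m)$.

**Proposition 1.** Let $0<\delta<\min\{\kappa/7,(1-2\kappa)/8\}$ and $\hat k\ge k$. Suppose that w.h.p.

$$\sum_{j=1}^n\pi_j^2\le n^{\delta/2},\qquad\max_{|J|\le\hat k}\sum_{j\in J}\pi_j^2\le n^{-12\delta}.\tag{C.2}$$

Then (3) holds w.h.p. for every method of width $\hat k$ with $T\le n^\delta$ and $\sigma\ge n^{-\delta}$.

*Proof.* We may fix the internal randomness of the method.

**Step 1: Typical reference matrices.** Define $F_j=\big((I-\Omega)C_j,\ \psi(1-|C_j|^2)/k\big)\in\mathbb C^{2m}$. W.h.p., the pair $(B,q)$ satisfies (C.2) and the following three conditions.

1. All $|\psi_i|$ and $|C_{ij}|$ are at most $L$, and $\mathbb E[|g_i|^2\mathbf 1_{|g_i|>\log n}\mid q]\le1/n$ for all $i$.
2. For all $j,j',l,l'$ and each $d\in\{\mathbf 1,\ C_j\overline{C_{j'}},\ \overline{C_jC_{j'}}\}$,
$$\Big|\sum_id_i\overline{C_{il}}C_{il'}\Big|+\Big|\sum_id_iC_{il}C_{il'}\Big|\le Lk,$$
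unless $l=l'$ or $\{l,l'\}\subseteq\{j,j'\}$.
3. $\|F_j\|\le L$ for all $j$, and $|F_j^HF_l|\le L/k$ for $j\ne l$.

Condition 1 follows from tail bounds and Markov's inequality. For the others, note that given $(S,q)$ the $C_{ij}$ are independent centered Gaussians of variance $1+O(L/k)$.

In condition 2, one of $l,l'$ differs from the other three indices. Conditioning on all other columns makes each sum Gaussian with variance at most $Lm\le Lk^2$. In condition 3, $F_j^HF_l$ is a sum of $m$ independent terms that w.h.p. have size at most $L/k^2$, and whose means are $O(L/k^4)$. Truncation and Hoeffding's inequality apply. Union bounds complete the verification.

Fix such a pair $(B,q)$ for Steps 2–6.

**Step 2: A censored experiment.** Call $\theta$ *regular* if (C.1) holds and $\|g\|_\infty,\|h\|_\infty\le\log n$. Here $h=\sum_{j\in S}x_jC_j$ is a function of $\theta$.

Let $M_0$ be the matrix formed by stacking $B$ and $|B|^2$. For regular $\theta$, put $H=H_\theta=M-M_0$. Its columns vanish outside $S$. For $j\in S$ we have $A_j=C_j+\bar x_j\Delta$, and so $H_j=X_j+E_j$, where

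$$X_j=\Big(\bar x_j\Delta,\ 2\operatorname{Re}(\bar x_j\overline{C_j}\Delta)\Big),\qquad E_j=\Big((I-\Omega)C_j,\ \frac{|\Delta|^2}{|S|}-\frac{\psi|C_j|^2}k\Big).\tag{C.3}$$

These vectors satisfy $\|X_j\|\le L\sqrt k$ and $\|E_j\|\le L$.

Put $b=n^{-2\delta}$. A forward query $v$ is *good* if $\|v_S\|_1\le n^{-4\delta}$. A backward query $u$ is *good* if $\|H^Hu\|_\infty\le b$. Consider two auxiliary experiments.

- The *reference* experiment, with expectation $\mathbb E_0$, answers every query using $M_0$.
- The *censored* experiment uses $M$ when $\theta$ is regular and the query is good, and uses $M_0$ otherwise.

Censoring informative queries follows the truncation idea of [13].

Let $\mathsf m_t(\theta)$ be the difference between the mean answers of the two experiments at step $t$. It is a function of $\theta$ and the earlier answers. If $y_t$ is the answer minus its reference mean, the likelihood ratio is

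$$R_\theta=\prod_{t\le T}\exp\Big(\frac{2\operatorname{Re}\,\mathsf m_t(\theta)^Hy_t-\|\mathsf m_t(\theta)\|^2}{\sigma^2}\Big).$$

For two parameters, write $H'=H_{\theta'}$. Let $W=\max_{j,j'}|H_j^HH'_{j'}|$ if both are regular, and $W=0$ otherwise. Since $T/\sigma^2\le n^{3\delta}$, the definition of good queries gives, for every sequence of answers,

$$\frac2{\sigma^2}\sum_t|\mathsf m_t(\theta)^H\mathsf m_t(\theta')|\le\Gamma(\theta,\theta'):=2n^{-\delta}|S\cap S'|+2n^{-5\delta}W.$$

A product $\prod_lR_{\theta_l}$ equals the likelihood ratio for the shifts $\sum_l\mathsf m_t(\theta_l)$, which has mean one, multiplied by the exponential of the pairwise cross terms. Hence, for every integer $p\ge2$,

$$\mathbb E_0\prod_{l=1}^pR_{\theta_l}\le\exp\Big(\sum_{l<l'}\Gamma(\theta_l,\theta_{l'})\Big).\tag{C.4}$$

**Step 3: Interaction of two parameters.** Let $\theta,\theta'$ be independent and $P=\lceil\log n\rceil$. We claim that

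$$\mathbb E\big[\exp(P^2\Gamma)\mid S,S'\big]\le2\exp\big(n^{-2\delta/3}|S\cap S'|\big).\tag{C.5}$$

Condition also on $|g|$ and $|g'|$. We may assume that these are bounded by $\log n$ and that both supports satisfy (C.1), since otherwise $W=0$. Then $\Delta=Q\omega$, where $\omega$ is a vector of independent uniform phases and

$$Q=\big[\operatorname{diag}|g|,\ -C_S/\sqrt{|S|}\big].$$

Here $C_S$ has columns $C_j$, $j\in S$. Conditions 1 and 2 bound the absolute row sums of $C_S^HC_S$ by $Lk^2$, so $\|Q\|\le L\sqrt k$. Define $Q'$ and $\omega'$ in the same way.

Expand $H_j^HH'_{j'}$ using (C.3). The term $E_j^HE'_{j'}$ has modulus at most $L$.

Given a regular $\theta'$, the term $X_j^HE'_{j'}$ is bounded by $2k^{-1/2}$ times a sum of three quantities $|y^HQ\omega|$, with fixed vectors $\|y\|\le L$. This bound has sub-Gaussian norm at most $L$. The term $E_j^HX'_{j'}$ is treated symmetrically.

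The term $X_j^HX'_{j'}$ is bounded by $O(1/k)$ times a sum of three quantities

$$\Big|\sum_id_i\bar\Delta_i\Delta'_i\Big|\quad\text{or}\quad\Big|\sum_id_i\Delta_i\Delta'_i\Big|,$$

with $d$ as in condition 2. Each is a bilinear form in two independent vectors of phases, with matrix $Q^H\operatorname{diag}(d)Q'$ or $Q^T\operatorname{diag}(d)Q'$. This matrix consists of:

- a diagonal block with $m$ entries of size at most $L$;
- two mixed blocks, each with at most $mk$ entries of size at most $L/\sqrt k$;
- a block with at most $k^2$ entries of size at most $L$, apart from at most $|S\cap S'|+4$ exceptional entries of size at most $Lk$.

After division by $k$, the exceptional entries contribute at most $L(|S\cap S'|+1)$. The remaining matrix has Frobenius norm at most $L$. Applying Khintchine's inequality in each variable bounds the $p$-th moment norm of its form by $Lp$, so the form is sub-exponential.

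Taking the maximum over $j,j'$ costs a logarithmic factor. Thus $W\le L|S\cap S'|+W_0$, where $W_0$ has sub-exponential norm at most $L$. Since $LP^2n^{-5\delta}\to0$, this proves (C.5).

**Step 4: The support remains hidden.** Put $\hat\pi_j=\mathbb E_\theta[R_\theta\mathbf 1_{j\in S}]$. Apply (C.4) to $P$ independent parameters, each conditioned to contain $j$ in its support. Hölder's inequality over the pairs, (C.5) and (C.2) give

$$\mathbb E_0(\hat\pi_j/\pi_j)^P\le\mathbb E\big[\exp(P^2\Gamma)\mid j\in S\cap S'\big]\le2\exp\Big(n^{-2\delta/3}\big(1+2\textstyle\sum_l\pi_l^2\big)\Big)\le3.$$

Therefore $\mathbb E_0\max_j\hat\pi_j/\pi_j\le(3n)^{1/P}\le3$ for large $n$.

Let $v$ be any $\hat k$-sparse vector of norm at most one that is determined by $(B,q)$ and the answers. In the censored experiment,

$$\mathbb E\|v_S\|_1=\mathbb E_0\sum_j\hat\pi_j|v_j|\le3n^{-6\delta}.\tag{C.6}$$

**Step 5: Forward queries.** Treat the output as one more forward query, left unanswered. The constant vector is good for regular $\theta$, because $k/\sqrt n\le n^{-4\delta}$. By (C.6) and Markov's inequality, the probability that any other forward query is bad in the censored experiment is at most $3(T+1)n^{-2\delta}=o(1)$.

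**Step 6: Backward queries.** For regular $\theta$ and $j\in S$, substituting $C_j=A_j-\bar x_j\Delta$ in the term $\operatorname{Re}(\bar x_j\overline{C_j}h)$ of (C.3) gives

$$H_j=F_j+U_j-U'_j+\big(0,\ (|S|^{-1}-k^{-1})\psi\big),\tag{C.7}$$

where

$$U_j=\Big(\bar x_jg,\ 2\operatorname{Re}(\bar x_j\overline{C_j}g)+\frac{|g|^2-1-\psi}{|S|}\Big),\qquad U'_j=\Big(\bar x_jh,\ 2\operatorname{Re}(\bar x_j\overline{A_j}h)+\frac{|h|^2-1}{|S|}\Big).$$

The last vector in (C.7) has norm at most $Lk^{-1/3}\le b/4$. We now bound the contributions of $F_j$ and $U_j$ to a query $u=(u',w)$ in the censored experiment.

Let $J=\{j\le n:|u^HF_j|>b/4\}$. By condition 3, any $k$ of the vectors $F_j$ have a Gram matrix of norm at most $L$. Since $L/b^2<k$, it follows that $|J|\le L/b^2$. Applying (C.6) to the normalized indicator of $J$ gives

$$\mathbb P(J\cap S\ne\emptyset)\le Ln^{-4\delta}.$$

Thus w.h.p. $|u^HF_j|\le b/4$ for all queries and all $j\in S$.

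Next,

$$|u^HU_j|\le\frac2{\sqrt k}\sum_{y\in\{u',\,wC_j,\,\bar wC_j\}}|y^Hg|+\frac2k\big|w^H(|g|^2-1-\psi)\big|,$$

where the sum has three terms. Let $\mathcal E$ be the event that $\|g\|_\infty\le\log n$ and the right side exceeds $b/4$ for some query and some $j\le n$. This event depends only on $g$ and the answers, which are independent in the reference experiment. Hoeffding's inequality for the truncated variables, with condition 1 controlling the bias, bounds its reference probability by $\exp(-n^{-4\delta}k/L)$.

The joint law of $g$ and the censored answers has density $\mathbb E_{S,\phi}R_\theta$ relative to the reference law. Apply (C.4) to two parameters that share $g$, and use the deterministic bound $W\le Lk$ together with (C.2). The second moment of this density is then at most $\exp(Ln^{-5\delta}k)$. By the Cauchy–Schwarz inequality, the censored probability of $\mathcal E$ is at most

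$$\exp\big(Ln^{-5\delta}k-n^{-4\delta}k/L\big)=o(1).$$

**Step 7: The true experiment.** Remove the conditioning on $(B,q)$. In the true experiment, $h$ is a standard Gaussian vector independent of $A$, $S$, $x$ and all queries. Gaussian and Bernstein tail bounds show that w.h.p.

$$|u^HU'_j|\le L/\sqrt k\le b/4\tag{C.8}$$

for all backward queries and all $j\in S$. Also, $\theta$ is regular w.h.p.

Run the true and censored experiments with the same $(B,q,\theta)$ and the same errors $\zeta$. For regular $\theta$, they ask identical queries up to and including the first bad one. By (C.7), such a query requires a failure of (C.8) in the true run, or one of the exceptional events of Steps 5 and 6 in the censored run. All these events have vanishing probability.

Hence w.h.p. every true query is good, including the output. This gives

$$|\hat x^Hx|\le\|\hat x_S\|_1/\sqrt{|S|}\le2n^{-4\delta}k^{-1/2},$$

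which implies (3). ∎

## Appendix D: Proofs of Theorems 3 and 4

It remains to verify (C.2). W.h.p. $\|\psi\|_\infty\le L$ and $\|\psi\|^2/k^2=(2r+o(1))\log n$. Fix such a $q$ and a constant $p>1$. For $Z\sim\mathcal{CN}(0,I_m)$, direct integration gives

$$\mathbb E\,\ell(Z)^p=\prod_i\frac{(1+\psi_i/k)^{1-p}}{1-(p-1)\psi_i/k}=n^{p(p-1)r+o(1)}.$$

The column $B_j$ has density $1-p_0+p_0\ell$ relative to $Z$. Thus $\mathbb E[\pi_j^p\mid q]\le(1-p_0)^{1-p}p_0^p\,\mathbb E\ell(Z)^p$. By Markov's inequality, w.h.p.

$$\sum_j\pi_j^p\le n^{\xi_r(p)+o(1)},\qquad\xi_r(p)=1-p(1-\kappa)+p(p-1)r.\tag{D.1}$$

The exponent $\xi_r(p)$ is strictly increasing in $r$.

*Proof of Theorem 3.* Take $p=1/(1-\sqrt\kappa)$ if $\kappa\le1/4$, and $p=2$ otherwise. Then $1<p\le2$, and substitution shows that $\xi_{r_*}(p)=0$. Since $r<r_*$, we have $\xi_r(p)<0$. As $\sum_j\pi_j^2\le\sum_j\pi_j^p$, condition (C.2) holds with $\hat k=n$ for all sufficiently small $\delta$. Proposition 1 applies. ∎

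*Proof of Theorem 4.* Here $r_*=1/2-\kappa$. For $p>2$ and $|J|\le\lceil n^\nu\rceil$, Hölder's inequality and (D.1) give

$$\sum_{j\in J}\pi_j^2\le n^{\chi_r(p)+o(1)},\qquad\chi_r(p)=\frac{\nu(p-2)+2\xi_r(p)}p.$$

We have

$$\chi_{r_*}(2)=0,\qquad\chi_{r_*}'(2)=\tfrac12(\nu+1-4\kappa)<0.$$

Choose $p>2$ with $\chi_{r_*}(p)<0$. Then choose $\delta$, admissible in Proposition 1, with $\chi_{r_*}(p)<-13\delta$. By continuity and monotonicity, there is $\varepsilon>0$ such that every $r<r_*+\varepsilon/2$ satisfies

$$\chi_r(p)<-12\delta,\qquad\xi_r(2)=2(r-r_*)<\delta/2.$$

These two inequalities give (C.2), and Proposition 1 applies. ∎

## Appendix E: Proof of Theorem 5

For a support index $j$, run the method on column $j$ and the $n-k$ columns outside the support, keeping the same data, randomness and keys. Let $\mathcal A_j$ be the event that this run reads $j$ within $n^\nu$ steps. If $j$ is the first support column read in the full run, then $\mathcal A_j$ occurs. So it suffices to show that $\mathbb P(\mathcal A_j)=o(1/k)$.

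The columns outside the support are standard Gaussian and independent of $(q,A_j)$. If $A_j$ were also independent of $q$, exchangeability would bound the probability of $\mathcal A_j$ by $n^\nu/(n-k)$.

Relative to that law, the true law has density $\prod_i\ell_0(q_i,A_{ij})$. With $\rho=k^{-1/2}$,

$$\ell_0(q_i,a)=\mathbb E\Big[\frac1{1-\rho^2}\exp\Big(\frac{2\rho\operatorname{Re}(\bar g_ia)-\rho^2(|g_i|^2+|a|^2)}{1-\rho^2}\Big)\,\Big|\,q_i\Big].$$

Expand in $\rho$ and average over the uniform phase of $g_i$. This gives

$$\ell_0=1+\rho^2\psi_i(|a|^2-1)+O(\rho^3)$$

in every fixed moment norm under the product law. Since $\mathbb E\ell_0=1$, for each fixed $p>1$ we obtain

$$\mathbb E\ell_0^p=1+\frac{p(p-1)V+o(1)}{2k^2}.$$

Hölder's inequality now yields

$$\mathbb P(\mathcal A_j)\le n^{-(1-\nu)(1-1/p)+(p-1)r+o(1)}.$$

For $p=\sqrt{(1-\nu)/r}>1$, the exponent tends to $-(\sqrt{1-\nu}-\sqrt r)^2$. By assumption this is less than $-\kappa$. ∎

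## References

1. X. Li, V. Voroninski, Sparse signal recovery from quadratic measurements via convex programming, SIAM J. Math. Anal. 45 (2013).
2. P. Netrapalli, P. Jain, S. Sanghavi, Phase retrieval using alternating minimization, NeurIPS (2013).
3. T. T. Cai, X. Li, Z. Ma, Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow, Ann. Statist. 44 (2016).
4. G. Wang, L. Zhang, G. B. Giannakis, M. Akçakaya, J. Chen, Sparse phase retrieval via truncated amplitude flow, arXiv:1611.07641 (2016).
5. Z. Yuan, Q. Wang, H. Wang, Phase retrieval via sparse Wirtinger flow, arXiv:1704.03286 (2017).
6. J. Chen, A. Maleki, Instance optimal sparse recovery from nonlinear observations: a unified framework, arXiv:2609.02120 (2026).
7. S. Pinilla, J. Bacca, H. Arguello, SPRSF: Sparse phase retrieval via smoothing function, arXiv:1807.09703 (2018).
8. M. Xu, Y. C. Eldar, Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization, arXiv:2606.21504 (2026).
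9. M. Brennan, G. Bresler, Reducibility and statistical-computational gaps from secret leakage, COLT (2020).
10. G. Arpino, R. Venkataramanan, Statistical-computational tradeoffs in mixed sparse linear regression, COLT (2023).
11. S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang, Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model, arXiv:2606.15219 (2026).
12. M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, COLT (2020).
13. M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC (2018).
14. C. Rashtchian, D. P. Woodruff, P. Ye, H. Zhu, Average-case communication complexity of statistical problems, arXiv:2107.01335 (2021).
15. Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, Math. Methods Statist. 6 (1997).
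16. D. Donoho, J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, Ann. Statist. 32 (2004).
17. J. Jin, Z. T. Ke, W. Wang, Phase transitions for high dimensional clustering and related problems, Ann. Statist. 45 (2017).
18. M. Mondelli, A. Montanari, Fundamental limits of weak recovery with applications to phase retrieval, Found. Comput. Math. 19 (2019).
19. Y. Ding, D. Kunisky, A. S. Wein, A. S. Bandeira, Subexponential-time algorithms for sparse PCA, Found. Comput. Math. 24 (2024).
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
21. M. Hardt, E. Price, The noisy power method: a meta algorithm with applications, NeurIPS (2014).
22. T. Blumensath, M. E. Davies, Iterative hard thresholding for compressed sensing, Appl. Comput. Harmon. Anal. 27 (2009).
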